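\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\savg}{s_{\mathrm{avg}}}
\newcommand{\pdata}{p_{\mathrm{data}}}

\title{Generalization through variance without path integrals:\\ a short proof of the effective SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution a diffusion model learns depends on the random samples used to train it. Vastola (2025) showed that, when higher cumulants of the score estimator are neglected, the average of this distribution is generated by an effective stochastic differential equation (SDE) whose noise covariance, the `V-kernel', is set by the covariance of the estimator. The original argument constructs two path integrals and matches them through a cumulant expansion. In this paper, we replace it with a substitution and a rounding argument. The substitution gives the SDE exactly, for every estimator with finite variance. The rounding argument shows that, for a Gaussian estimator, the mean and V-kernel determine the output distribution. The proof applies in discrete and continuous time, and to kernels of any rank. We also give conditions under which neglecting higher cumulants is asymptotically correct, and revisit the estimators to which the SDE was first applied.
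\end{abstract}

\section{Introduction}

Diffusion models \citep{sohl2015,ho2020,song2021} turn noise into samples by following a learned score function. With the exact score of a finite training set they would return the training examples, so the way they generalize depends on the errors they make. Some of these errors are random, because denoising score matching \citep{vincent2011} fits a noisy target. What does a model generate once this randomness is averaged out?

The main theorem of \citet[Prop.~3.1]{vastola2025} gives an answer that does not depend on the architecture. The averaged model follows the usual sampling equation, with the mean score in place of the learned one and with an added noise term whose covariance comes from the estimator. The derivation (Appendix D of that paper) uses the formalism of \citet{msr1973}. It writes the discretized sampler as an oscillatory integral over paths and auxiliary momenta, builds a second such integral for a process driven by finitely many Gaussian variables, and identifies the two after truncating a cumulant expansion.

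We know of no other proof, although related descriptions of score error have since appeared. \citet{winterhalder2026} treats the error as an insertion in a path integral. \citet{seo2026} models it as a random field in a Fokker--Planck equation, and \citet{garnier2026} model it as an effective white noise. Other work analyzes particular estimators in detail, including linear denoisers \citep{wang2026}, random features \citep{george2025}, and lazily trained kernel models \citep{latourelle2026}.

In this paper, we show that the theorem follows from two observations.
\begin{enumerate}
\item \textbf{The noise is the estimator's fluctuation.} Split the learned score into its mean and the remainder. The sampler then \emph{is} the effective SDE, for each training run separately.
\item \textbf{A rounded trajectory has countably many possible values.} The probability of each one involves the score at finitely many fixed points. For a Gaussian estimator, it therefore depends only on the mean and covariance.
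\end{enumerate}
Both devices are classical. The first is the usual starting point for differential equations with random coefficients \citep{vankampen1976}. The second is borrowed from the textbook proof of the strong Markov property, where one rounds a stopping time \citep{morters2010}. Our contribution is to notice that they suffice here. Section~\ref{sec:approach} contains the whole proof; the later sections concern white-noise limits and particular estimators.

\section{Preliminaries}

\paragraph{Data distribution and proxy score.} The forward process corrupts a sample $x_0\sim\pdata$ in $\R^d$ to $x\sim\mathcal N(\alpha_t x_0,S_t)$. Write $z=(x,t)$, and let $s(z)=\nabla_x\log p(x|t)$ be the score. Training regresses on the proxy score $\tilde s(z;x_0)=S_t^{-1}(\alpha_t x_0-x)$. Given $z$, it has mean $s(z)$, and we denote its covariance by $C(z)$.

\paragraph{Ensemble of estimators.} Training returns an estimator $\hat s_\theta$ with random parameters $\theta$. Sampling integrates the probability flow ODE (PF-ODE)
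\begin{equation}\label{eq:pf}
\dot x_t=f_\theta(x_t,t),\qquad f_\theta(x,t):=-\beta_t x-D_t\hat s_\theta(x,t),\qquad t=T\to t=\epsilon,
\end{equation}
from a fixed seed $x_T$. Here $\beta_t$ is the decay rate of the forward process and $D_t$ is its symmetric diffusion tensor. The coefficients $\alpha_t,\beta_t,D_t,S_t$ are continuous on $[\epsilon,T]$, and $S_t$ is positive definite. All random fields are taken to be jointly measurable, and $\hat s_\theta(z)$ has finite variance for each $z$. The mean score, mean velocity, and V-kernel are
\[
\savg(z):=\E\,\hat s_\theta(z),\qquad b(z):=-\beta_t x-D_t\savg(z),\qquad V(z;z'):=D_t\Cov[\hat s_\theta(z),\hat s_\theta(z')]D_{t'}.
\]
The learned distribution $q(\cdot|x_T;\theta)$ is the point mass at the output of Eq.~\ref{eq:pf}. Its average over $\theta$ is written $[q(\cdot|x_T)]$.

\paragraph{Integration convention.} Let $h=(T-\epsilon)/N$ and $t_n=T-nh$. Integrating a velocity field $f$ on this grid means computing
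\begin{equation}\label{eq:euler}
X_0=x_T,\qquad X_{n+1}=X_n-hf(X_n,t_n),
\end{equation}
and returning $X_N$. The velocity, including any noise, is evaluated at the start of each step. This is the It\^o convention by which \citet{vastola2025} defines both the sampler and the SDE, with $f$ assumed smooth.

We also treat exact integration. Call $f$ \emph{regular} if each realization is continuous, is Lipschitz in $x$ on compact sets, and has a solution from $x_T$ that exists down to time $\epsilon$. For a regular field, Euler's method converges to that solution as $h\to0$.

\paragraph{Noise and Gaussianity.} A random field $\xi$ has mean zero and autocorrelation $V$ if $\E\,\xi(z)=0$ and $\E\,\xi(z)\xi(z')^\top=V(z;z')$ for all fixed $z,z'$. A field is \emph{Gaussian} if its values at any finitely many points are jointly Gaussian, possibly degenerate. Equivalently, their cumulants of order three and higher all vanish.

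\section{Approach: reading the noise off the estimator}\label{sec:approach}

The effective SDE is obtained by writing $f_\theta$ as $b$ plus a remainder. The only difficulty is to show that the covariance of this remainder carries enough information. The V-kernel describes the field at \emph{fixed} points, whereas the sampler evaluates it at points that depend on the field itself. Rounding removes this dependence.

\begin{lemma}[Fixed paths determine the output]\label{lem:paths}
Let $f$ be a random field that is continuous in $x$. The law of the output $X_N$ of Eq.~\ref{eq:euler} is determined by the laws of the vectors
\[
f[y]:=\big(f(y_0,t_0),\dots,f(y_{N-1},t_{N-1})\big),
\]
where $y$ ranges over deterministic sequences in $\R^d$.
\end{lemma}

\begin{proof}
Let $R$ round each coordinate down to a multiple of $\rho>0$. Set $Y_0=x_T$ and $Y_{n+1}=R(Y_n-hf(Y_n,t_n))$. The path $Y$ takes values in a fixed countable set, and for each $y$ in that set,
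\begin{equation}\label{eq:round}
\Pr(Y=y)=\Pr\big(y_{n+1}=R(y_n-hf(y_n,t_n))\text{ for all }n<N\big).
\end{equation}
The right side depends only on the law of $f[y]$, so these laws determine the law of $Y_N$. Now let $\rho\to0$. Since $\|R(x)-x\|\le\rho\sqrt d$ and $f$ is continuous in $x$, induction on $n$ gives $Y_n\to X_n$ for every realization. Hence the law of $X_N$ is the weak limit of the laws of $Y_N$.
\end{proof}

We can now state and prove the theorem of \citet{vastola2025}.

\begin{proposition}[The averaged model follows an effective SDE]\label{prop:main}
Consider the equation
\begin{equation}\label{eq:sde}
\dot x_t=-\beta_t x_t-D_t\savg(x_t,t)+\xi(x_t,t),\qquad t=T\to t=\epsilon,
\end{equation}
started from $x_T$.
\begin{enumerate}
\item[(a)] For every estimator, there is a noise $\xi$ with mean zero and autocorrelation $V$ for which the output of Eq.~\ref{eq:sde} has law $[q(\cdot|x_T)]$.
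\item[(b)] If the estimator is Gaussian and continuous in $x$, this noise is Gaussian. It can be replaced by any Gaussian noise $\xi'$ with mean zero and autocorrelation $V$ for which $b+\xi'$ is continuous in $x$.
\end{enumerate}
Both statements hold on every grid. They hold for exact integration when the velocity fields are regular.
\end{proposition}

\begin{proof}
(a) Take
\begin{equation}\label{eq:xi}
\xi(z):=-D_t\big(\hat s_\theta(z)-\savg(z)\big).
\end{equation}
This field has mean zero and autocorrelation $V$, and $b+\xi=f_\theta$. Equations \ref{eq:pf} and \ref{eq:sde} therefore have the same output $X$ for every $\theta$, whether they are integrated on a grid or exactly. For every Borel set $B$,
\[
[q(B|x_T)]=\E_\theta\,\mathbf 1\{X\in B\}=\Pr(X\in B).
\]

(b) The field in Eq.~\ref{eq:xi} is affine in $\hat s_\theta$, so it is Gaussian. For each deterministic $y$, the vectors $(b+\xi)[y]$ and $(b+\xi')[y]$ are Gaussian with the same mean and covariance, so they have the same law. By Lemma~\ref{lem:paths}, the two outputs have the same law on every grid. For regular fields, both outputs converge to the exact ones as $h\to0$, and equality in law passes to the limit.
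\end{proof}

\paragraph{Relation to the original statement.} \citet{vastola2025} assumes that cumulants beyond the second can be dropped from the characteristic function of the estimator. What remains is the characteristic function of a Gaussian estimator with the same mean and covariance. Part (b), applied to that estimator, is thus the original conclusion under the original assumption. It needs only continuity in place of smoothness, and does not require the noise to be built from finitely many Gaussian variables. Part (a) shows that the assumption can be removed if the noise is allowed to be non-Gaussian.

\paragraph{Nearly Gaussian estimators.} The original argument leaves open whether small higher cumulants have a small effect. The following supplement says that they do, provided the estimators do not become arbitrarily rough.

\begin{proposition}[Vanishing higher cumulants can be neglected]\label{prop:near}
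Fix a grid and a sequence of estimators $\hat s^{(P)}$ with finite moments. Suppose that their means and V-kernels converge pointwise to $\savg$ and $V$, and that each joint cumulant of order at least three tends to zero. Suppose also that, on each ball, the Lipschitz constants of $\hat s^{(P)}(\cdot,t_n)$ are bounded in probability. Then $[q^{(P)}(\cdot|x_T)]$ converges weakly to the output law of Eq.~\ref{eq:sde} with Gaussian noise as in Prop.~\ref{prop:main}(b).
\end{proposition}

Appendix~\ref{app:near} gives the proof, including the existence of the limiting noise.

\section{Estimators with white V-kernels give It\^o diffusions}

For regular fields, Eq.~\ref{eq:sde} is an ODE with random coefficients. A Brownian term appears when the V-kernel is \emph{white}, which is written $V=\sigma\sigma^\top\delta(t-t')$. This means that there is one estimator for each grid, all with the same mean, and that
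\[
V(x,t_n;x,t_n)=h^{-1}\sigma\sigma^\top(x,t_n),\qquad V(x,t_n;x',t_m)=0\quad(n\ne m).
\]
An example is the naive estimator of \citet[Prop.~4.1]{vastola2025},
\[
\hat s(z)=s(z)+\sqrt{\kappa/h}\,\big(\tilde s(z;x_0)-s(z)\big),
\]
where $\kappa\ge0$ and $x_0\sim p(x_0|z)$ is drawn with fresh randomness at each grid time. Its mean is $s$, its covariance at $z$ is $\kappa C(z)/h$, and its values at distinct times are independent. Its V-kernel is therefore $\kappa D_tC(z)D_t\,\delta(t-t')$, as stated there. Prop.~\ref{prop:main}(a) applies to it even though it is not Gaussian.

\begin{proposition}[White V-kernels have an It\^o limit]\label{prop:white}
Assume one of the following.
\begin{enumerate}
\item[(a)] The estimators are Gaussian, are continuous in $x$, and have a white V-kernel. The coefficients $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$.
\item[(b)] The estimator is the naive one, and $\pdata$ is uniform on finitely many examples. In this case $\sigma\sigma^\top=\kappa D_tCD_t$.
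\end{enumerate}
Then, as $h\to0$, $[q(\cdot|x_T)]$ converges weakly to the law of $U_{T-\epsilon}$, where
\begin{equation}\label{eq:ito}
dU_u=-b(U_u,T-u)\,du+\sigma(U_u,T-u)\,dW_u,\qquad U_0=x_T,
\end{equation}
is an It\^o equation driven by a standard Brownian motion $W$.
\end{proposition}

This is a direct application of the classical diffusion approximation for Markov chains; see Appendix~\ref{app:white}.

\section{Feature-based estimators have exact V-kernels}

\citet{vastola2025} also applies the effective SDE to linear models and lazy networks. They are trained on $P$ independent inputs $z_i$ with proxy targets $\tilde s_i$ and loss weights $\lambda_i$, the values of a weighting function $\lambda_t>0$. Hold the inputs and the initialization fixed. Both estimators are then affine in the targets: $\hat s(z)=c(z)+\sum_i a_i(z)\tilde s_i$. The targets are independent, so
\begin{equation}\label{eq:exact}
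V(z;z')=D_t\sum_{i=1}^P a_i(z)\,a_i(z')\,C(z_i)\,D_{t'}.
\end{equation}
For least squares with $F$ features $\phi$ and an intercept, set $\psi=(1,\phi)$ and $A=\sum_j\lambda_j\psi(z_j)\psi(z_j)^\top$. When $A$ is invertible, the normal equations give $a_i(z)=\lambda_i\psi(z)^\top A^{-1}\psi(z_i)$.

Equation~\ref{eq:exact} for linear models appears in Appendix F of \citet{vastola2025}. Prop.~5.1 of that paper then replaces the empirical feature covariance by its population value. Write $\langle\,\cdot\,\rangle=\E[\lambda_t\,\cdot\,]/\bar\lambda$ with $\bar\lambda=\E\lambda_t$. For features that are centered and orthonormal under $\langle\,\cdot\,\rangle$, the resulting formula for the limiting V-kernel is
\begin{equation}\label{eq:claimed}
\lim_{P\to\infty}\frac1P\,D_t\,\E_{z''}\!\left[\frac{\lambda_{t''}^2}{\bar\lambda^2}\,\big(\phi(z)^\top\phi(z'')\big)\,C(z'')\,\big(\phi(z'')^\top\phi(z')\big)\right]D_{t'}.
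\end{equation}
This step is separate from the effective SDE, and it can fail when $F$ is proportional to $P$.

\begin{proposition}[The population formula can fail]\label{prop:fail}
For each $\kappa\in(0,1)$, there are linear models with $F/P\to\kappa$, whose features are smooth, are linearly independent, and span the true score, such that the limit in Eq.~\ref{eq:claimed} exists and is finite but the V-kernel does not converge to it. This is so both for the V-kernel given the inputs (with convergence in probability) and for the V-kernel over all training randomness.
\end{proposition}

Appendix~\ref{app:fail} gives the example, which uses a leverage argument of \citet{mourtada2022}. In this regime, Prop.~\ref{prop:main} should be used with the exact kernel of Eq.~\ref{eq:exact}.

\section{Discussion}

We derived the effective SDE by centering the estimator, and showed by rounding that a Gaussian ensemble is summarized by its mean and V-kernel.

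\paragraph{What replaces the path integral.} The original derivation begins with a product of delta functions, one for each Euler step. Equation~\ref{eq:round} expresses the same constraints as an ordinary event. Two Gaussian vectors with equal means and covariances give every event the same probability, so that probability never has to be computed. This is why the Fourier representation, the Gaussian integrals, and the cumulant expansion can all be omitted.

\paragraph{Continuity cannot simply be dropped.} Take $d=1$, $N=2$, and $f(x,t_0)=Z$ with $Z$ standard normal. The choices $f(x,t_1)=0$ and $f(x,t_1)=\mathbf 1\{x=x_T-hZ\}$ agree almost surely at each fixed $x$. They give Gaussian fields with the same mean and covariance, yet their outputs differ by $h$.

\paragraph{Limitations.} Prop.~\ref{prop:near} concerns a fixed grid and gives no rate. Like the original theorem, our results do not establish that trained neural networks are nearly Gaussian. We also make no claim about the limiting formula for lazy networks in Prop.~5.2 of \citet{vastola2025}, whose derivation likewise replaces an empirical covariance by a population one.

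\appendix

\section{Nearly Gaussian estimators: details}\label{app:near}

Here we prove Prop.~\ref{prop:near}, using standard facts about weak convergence \citep{billingsley1999}. View the velocity field $(f^{(P)}(\cdot,t_n))_{n<N}$ as a random element of $C(\R^d,\R^d)^N$, with the topology of locally uniform convergence. Its values at the origin are bounded in $L^2$, and its Lipschitz constants on each ball are bounded in probability. By the Arzel\`a--Ascoli theorem, the laws are tight. By Prokhorov's theorem, every subsequence has a further subsequence that converges in law to a continuous field $f$.

At any finite set of points, the cumulants of $f^{(P)}$, and hence its moments, converge to those of a Gaussian vector with mean $b$ and covariance $V$. A Gaussian law is determined by its moments, so $\xi:=f-b$ is a Gaussian noise with mean zero and autocorrelation $V$.

The output of Eq.~\ref{eq:euler} is a continuous function of the field. This follows by induction on $n$, since $g_k(x_k)\to g(x)$ whenever $x_k\to x$ and continuous functions $g_k$ converge locally uniformly to $g$. Along the chosen subsequence, the outputs therefore converge in law to the output for $b+\xi$. By Lemma~\ref{lem:paths}, this law is the same for every such subsequence, so the whole sequence converges. \qed

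\section{White V-kernels: details}\label{app:white}

Here we prove Prop.~\ref{prop:white}. We use the following special case of \citet[Theorem 11.2.3]{sv1979}, with time adjoined as a coordinate.

\begin{quote}
Let $b$ and $\sigma$ be continuous, and Lipschitz in $x$ uniformly in $t$. For each grid, let $(X_n)$ be a Markov chain started at $x_T$. Suppose that, given $X_n=x$, the next increment has mean $-hb(x,t_n)$, covariance $h\sigma\sigma^\top(x,t_n)$, and fourth moment $O(h^2)$ uniformly for $(x,t_n)$ in compact sets. Then $X_N$ converges in law to $U_{T-\epsilon}$, where $U$ solves Eq.~\ref{eq:ito}.
\end{quote}

\paragraph{Gaussian estimators.} Let $Z_n$ be independent standard normal vectors, and put $\xi'(x,t_n)=-\sigma(x,t_n)Z_n/\sqrt h$. A deterministic path $y$ visits one point at each grid time, so the Gaussian vectors $(b+\xi')[y]$ and $f_\theta[y]$ have the same mean and covariance. By Lemma~\ref{lem:paths}, $[q(\cdot|x_T)]$ is the output law of
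\[
X_{n+1}=X_n-hb(X_n,t_n)+\sqrt h\,\sigma(X_n,t_n)Z_n.
\]
This chain satisfies the hypotheses above.

\paragraph{Naive estimator.} Let $\mu_1,\dots,\mu_M$ be the examples, let $\pi_m(z)$ be their posterior probabilities, and put $\bar\mu=\sum_m\pi_m\mu_m$. Bayes' rule gives
\[
s=S_t^{-1}(\alpha_t\bar\mu-x),\qquad r_m:=\tilde s(z;\mu_m)-s(z)=\alpha_tS_t^{-1}(\mu_m-\bar\mu)=\nabla_x\log\pi_m.
\]
The $r_m$ are uniformly bounded. Hence $\pi_m$ and $\sqrt{\pi_m}$ are bounded and uniformly Lipschitz in $x$, and so are $\bar\mu$ and $r_m$. Let $\sigma$ be the matrix with columns $\sqrt{\kappa\pi_m}\,D_tr_m$. Then $\sigma\sigma^\top=\kappa D_tCD_t$, and $b$ and $\sigma$ are continuous and uniformly Lipschitz in $x$.

The sampler is a Markov chain whose increment equals $-hb+\sqrt{\kappa h}\,D_tr_m$ with probability $\pi_m$. Since $\sum_m\pi_mr_m=0$, this increment has the required mean, covariance, and fourth moment. \qed

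\section{Linear estimators with proportionally many features: details}\label{app:fail}

Here we prove Prop.~\ref{prop:fail}.

\paragraph{The models.} Take $d=1$, $\pdata=\mathcal N(0,1)$, and $[\epsilon,T]=[1,2]$. Use the forward process with $\beta_t=0$, $D_t=t$, $\alpha_t=1$, and $S_t=t^2$. Then
\[
s(z)=-\frac{x}{1+t^2},\qquad C(z)=\frac1{t^2(1+t^2)}.
\]
Choose $\lambda_t=1/C$, and draw training times from $[1,2]$ with density proportional to $C$. Under $\langle\,\cdot\,\rangle$, the time $t$ is uniform. Use the $F=2m+1$ features
\[
s(z)/\langle s^2\rangle^{1/2},\qquad \sqrt2\cos(2\pi jt),\qquad \sqrt2\sin(2\pi jt)\qquad(1\le j\le m),
\]
with $F/P\to\kappa$. They are centered and orthonormal, because $s$ has mean zero at each time. A nontrivial linear combination of the components of $\psi$ is a nonzero analytic function, so it vanishes only on a null set. Thus $A$ is almost surely invertible once $P\ge F+1$.

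\paragraph{The population formula.} Since $\lambda_tC=1$, the expression in Eq.~\ref{eq:claimed} is the limit of
\[
\frac{D_tD_{t'}}{P\bar\lambda}\,\phi(z)^\top\phi(z')=\frac{D_tD_{t'}}{P\bar\lambda}\bigg(\frac{s(z)s(z')}{\langle s^2\rangle}+2\sum_{j=1}^m\cos\big(2\pi j(t-t')\big)\bigg).
\]
This limit equals $D_tD_{t'}\kappa/\bar\lambda$ if $t-t'$ is an integer, and zero otherwise. In particular, it predicts that the variance of $\hat s(z)$ tends to $\kappa/\bar\lambda$ for every $z$.

\paragraph{The actual variance.} Given the inputs, the estimator is unbiased because $s$ lies in the span of the features. By Eq.~\ref{eq:exact} and $\lambda_tC=1$, its conditional variance is $w_P(z)=\psi(z)^\top A^{-1}\psi(z)$. Its unconditional variance is therefore $\E\,w_P(z)$.

We now follow \citet[Sec.~2.2]{mourtada2022}. Draw one more independent input $z_{P+1}$, and set $v_i=\sqrt{\lambda_i}\,\psi(z_i)$. The $P+1$ leverages $v_i^\top(A+v_{P+1}v_{P+1}^\top)^{-1}v_i$ are exchangeable, and they sum to the trace of the identity, $F+1$. By the Sherman--Morrison formula, the last one equals $g(\lambda_{P+1}w_P(z_{P+1}))$, where $g(u)=u/(1+u)$. Hence
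\begin{equation}\label{eq:leverage}
\E\,g\big(\lambda_{P+1}w_P(z_{P+1})\big)=\frac{F+1}{P+1}\longrightarrow\kappa.
\end{equation}
Suppose $w_P(z)\to\kappa/\bar\lambda$ in probability for each $z$. The function $g$ is bounded and concave, so the left side of Eq.~\ref{eq:leverage} tends to
\[
\E\,g(\kappa\lambda_t/\bar\lambda)\le g(\kappa)<\kappa,
\]
a contradiction. Suppose instead that $\E\,w_P(z)\to\kappa/\bar\lambda$ for each $z$. Apply Jensen's inequality conditionally on $z_{P+1}$, and then bounded convergence. The upper limit of the left side is again at most $\E\,g(\kappa\lambda_t/\bar\lambda)<\kappa$, which gives the same contradiction. \qed

\end{document}
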